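# Flexible Random Walk-based In-network Computation Need Not Have a Critical Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which data rates can be handled by Flexible Random-Compute, the algorithm of Gillani, Vyavahare and Bagchi in which operands perform random walks through the queues of a network and are combined wherever they meet. Their analysis presupposes a critical rate, with stability below it and instability above it, and they ask for a characterisation of the rate. We show that a critical rate need not exist, even for a function of two operands. With independent Bernoulli sources the queues are never stable, so we call a rate sustainable if the backlog grows sublinearly. Given any two disjoint compact subsets of $(0,1]$, we construct a network on which, after a common rescaling, every rate in the first set is sustainable and no rate in the second is. We also construct trees on which, as the rate increases, the fraction of function values delivered alternates any prescribed number of times between one and an arbitrarily small number. Finally, with synchronised sources, we give an $n$-node tree whose queue lengths are tight at rates just below $1/2$ but not at certain rates of order $1/n$.

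**Keywords:** function computation, random walks, stable rate, non-monotone stability, fluid limits

## 1 Introduction

In-network computation saves communication by combining data on its way to a sink. Gillani, Vyavahare and Bagchi [11] proposed two decentralised algorithms for this task, both of which route packets by simple random walk. Fixed Random-Compute assigns each operation to a node in advance. Flexible Random-Compute performs an operation at any node that happens to hold both operands. They bound the rate of the first algorithm and leave the rate of the second open. Their computation time bound for the second [11, Theorem 3] is expressed through a critical rate $\beta^*$ that separates stable rates from unstable ones.

It is natural to expect such a threshold, since slowing the sources down should only relieve the network. For the flexible algorithm this expectation is wrong. A long queue is a place where operands wait for each other, so congestion decides where the computation happens. Changing the rate moves the congestion, and a lower rate can move it to a worse place.

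**Our contributions.** All our results concern a single binary operation on two sources. With the independent sources of [11], no rate in $(0,1)$ is stable, for the elementary reason that one source runs ahead of the other. There are two natural repairs: ask only that the backlog be sublinear, or synchronise the sources. Neither restores a critical rate.

1. With independent sources, any pattern of sustainable and unsustainable rates in a bounded range can be realised, up to a common rescaling and to any resolution $\epsilon$, on a network of size polynomial in $1/\epsilon$ (Theorem 1).
2. With independent sources, the failures can be almost total. On a suitable tree, the delivered fraction alternates between $1$ and at most $\epsilon$ any prescribed number of times (Theorem 2).
3. With synchronised sources, a stable rate can exceed an unstable one by a factor $\Omega(n)$ on an $n$-node tree (Theorem 3).

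**Related work.** The closest work is [11]; see also [12] for further throughput bounds by the same authors. For random walk data collection, where nothing is combined, they prove that a critical rate exists and relate the steady state to a Laplacian system [10]. Our balance equations extend theirs. Banerjee, Gupta and Shakkottai [1] study the largest rate that controlled routing can achieve. The instability of assembly queues with independent inputs goes back to Harrison [14].

Non-monotone stability regions are known for multiclass queueing networks, through the work of Bramson [2], Dumas [9], and Dai, Hasenbein and Vande Vate [7]; see [15] for more examples. The constructions in [2, 7, 9] use class-dependent routes and service times. Here all packets have the same service time and the same routing, service is in random order, and only one scalar parameter varies. We are not aware of an earlier non-monotonicity result for this algorithm.

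We use the fluid limit method [3, 4, 6, 16] and the electrical view of random walks [8]. The accumulation of circulating packets at a bottleneck is familiar from closed networks [13]. The two-token potential in Lemma 4 is in the spirit of Coppersmith, Tetali and Winkler [5].

**Paper organization.** Section 2 describes the model. Section 3 defines the metrics and states the theorems, which are proved in Section 4. Section 5 lists open questions.

## 2 Modelling Assumptions

**The network model.** The network is a connected simple graph $G=(V,E)$ on $n$ nodes, with two sources $a,b$ and a sink $s$, all distinct. Each node has one queue, initially empty.

**The data generation model.** The $j$-th operands generated at $a$ and at $b$ form round $j$ and are called *partners*. Let $0<\beta<1$. With *independent sources*, the model of [11], each source generates an operand in each slot with probability $\beta$, independently. With *synchronised sources*, in each slot both do so with probability $\beta$, and otherwise neither does.

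**The algorithm.** Slot $t$ leads from time $t$ to time $t+1$ and has three steps.

1. Every node with a non-empty queue sends a uniformly chosen packet to a uniformly chosen neighbour. New operands then join the queues of their sources.
2. Any two partners that are now at the same node *merge* into one packet, called a *result*.
3. Results at $s$ are delivered and leave the network.

Step 2 is the rule of the flexible model in [11, Section 2.3]. The sink relays operands like any other node.

## 3 Performance Metrics and Our Results

Let $Q_t(v)$ be the queue length at $v$, let $|Q_t|=\sum_vQ_t(v)$, and let $Y_t$ be the number of results delivered by time $t$. Let $I^a_t,I^b_t$ count the operands generated.

**Definition 1.** A rate $\beta$ is *stable* if the laws of $|Q_t|$ are tight. It is *sustainable* if $|Q_t|/t\to0$ almost surely, and *overloading* if $\liminf|Q_t|/t>0$ almost surely.

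Stability in the sense of [11], which asks for a limit law, implies tightness. Since $|Q_t|\ge|I^a_t-I^b_t|$, no rate is stable with independent sources. Since $|Q_t|\le I^a_t+I^b_t-2Y_t\le2|Q_t|$, a rate is sustainable exactly when the throughput $Y_t/t$ tends to $\beta$ almost surely.

**Theorem 1 (Arbitrary patterns).** *Let $0<\epsilon<1$, and let $\mathcal A,\mathcal B\subseteq[\epsilon,1]$ be non-empty sets at distance at least $\epsilon$ from each other. There are a network with $O(\epsilon^{-22})$ nodes and a number $\lambda\in(0,1)$ such that, with independent sources, every rate in $\lambda\mathcal A$ is sustainable and every rate in $\lambda\mathcal B$ is overloading.*

Any two non-empty disjoint compact subsets of $(0,1]$ qualify for small $\epsilon$. Taking alternate multiples of $\epsilon$ shows that the set of sustainable rates can have $\Omega(n^{1/22})$ connected components. The loss of throughput established in Theorem 1 is slight. For widely spaced rates it can be almost complete.

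**Theorem 2 (Repeated collapse).** *For every $\epsilon\in(0,1)$ and every integer $h\ge2$ there are a tree and rates $\beta_1<\dots<\beta_h$ such that, with independent sources, $\beta_i$ is sustainable for odd $i$, while for even $i$ the rate $\beta_i$ gives $\limsup Y_t/t\le\epsilon\beta_i$ almost surely.*

**Theorem 3 (Synchronised sources).** *Let $D\ge500$, and let $G$ be the path $b,a,s,z$ with $D-1$ leaves attached to $z$. With synchronised sources:*

*(a) if $48/D<\beta\le1/10$, then $\liminf\mathbb E|Q_t|/t>0$, and $\beta$ is not stable;*

*(b) if $1/2-1/D<\beta<1/2$, then $\beta$ is stable.*

**Rate results: Discussion and examples.** These theorems limit any extension of the rate analysis of [11] to the flexible model. No formula for a critical rate can be valid on all networks. With synchronised sources, any sufficient condition $\beta<\beta_-(G)$ and any necessary condition $\beta\le\beta_+(G)$ for stability must differ by a factor $\Omega(n)$ on the tree of Theorem 3.

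Informally, that tree behaves as follows. At moderate rates, operands slip past $a$ and fall into $z$, which returns packets to $s$ at rate only $1/D$. Near rate $1/2$, the queue at $a$ is long, so partners meet there, and $a$ spends nearly all its slots sending results. Too few operands then escape to overload $z$.

## 4 Proofs

Sections 4.1–4.3 develop tools that apply to any network. In them, constants may depend on the network and on $\beta$, and "the strong law" means the strong law for martingales with bounded increments. In one slot there are at most $2n$ merges, and a queue length changes by at most $2n$.

### 4.1 Balance Equations and Barriers

Put $\kappa(v)=1/\deg(v)$ and $L\psi(v)=\sum_{x\sim v}(\psi(v)-\psi(x))$. Write $\mathbf 1_v$ for the indicator of $v$, and let $\sigma=\beta(\mathbf 1_a+\mathbf 1_b)$. Let $\tilde Q_t(v)$ be the number of results at $v$, and define
$$u_t(v)=\kappa(v)\,\mathbf 1\{Q_t(v)>0\},\qquad \tilde u_t(v)=\kappa(v)\,\tilde Q_t(v)/Q_t(v),$$
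with $0/0=0$. These are the probabilities that $v$ sends a packet, respectively a result, along a given edge. If $m_t(v)$ counts the merges at $v$ and $J_t$ the deliveries in slot $t$, then
$$
\begin{aligned}
Q_{t+1}-Q_t&=\sigma-Lu_t-m_t-J_t\mathbf 1_s+\xi_t,\\
\tilde Q_{t+1}-\tilde Q_t&=m_t-L\tilde u_t-J_t\mathbf 1_s+\tilde\xi_t,
\end{aligned}\tag{1}
$$
where $\xi_t,\tilde\xi_t$ are bounded martingale differences.

For non-empty $U\subseteq V$, let $g_U$ be the inverse of the restriction of $L$ to $V\setminus U$, extended by zero. It is symmetric and non-negative. Moreover $g_U(x,v)\le g_U(v,v)$, and the latter is the effective resistance between $v$ and $U$.

Call $\phi:V\to\mathbb R$ a *$(U,\mu)$-barrier* if $\phi\ge\kappa$ on $U$, while $\phi<\kappa$ and $L\phi\ge\mu$ off $U$. For any $\psi$, the function $g_UL\psi$ equals $\psi$ minus the harmonic extension of $\psi|_U$. Hence a barrier satisfies
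$$g_U(\mu-Lu)\le g_UL(\phi-u)\le\phi-u\qquad\text{for every }u\le\kappa.\tag{2}$$

**Lemma 1.** *Suppose there is a $(U,\sigma)$-barrier. Almost surely, for every $v\notin U$ and large $A$, the times with $Q_t(v)>A$ have upper density at most $C/A$.*

*Proof.* Let $\Psi_t=(Q_t^{\mathsf T}g_UQ_t)^{1/2}$, a norm of the queue lengths off $U$. By (1) and (2), the conditional drift of $\Psi_t^2$ is at most
$$2\sum_{v\notin U}Q_t(v)(\phi(v)-\kappa(v))+C\le-c\Psi_t+C.$$
So $\Psi_t$ has bounded increments, and drift at most $-c/4$ when it is large. Let $\chi$ vanish on $[0,A]$, with $\chi'$ rising linearly to $1$ on $[A,2A]$ and equal to $1$ afterwards. The non-negative process $\chi(\Psi_t)$ has bounded increments and drift at most $-(c/4)\mathbf 1\{\Psi_t\ge2A\}+C'/A$. The strong law finishes the proof. ∎

### 4.2 Where Operands Merge

**Lemma 2.** *With independent sources, almost surely, for every $A_0$, only $o(T)$ merges take place in slots $t<T$ at nodes with $Q_t(v)\le A_0$.*

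*Proof.* Let $1/\epsilon$ be an integer. Choose $1/\epsilon$ triples of positive integers $(A,W,B)$ with
$$A\ge A_0,\qquad W\ge nA/\epsilon,\qquad B\ge12n^2W/\epsilon,$$
such that the intervals $(A,B)$ are disjoint. A time is *clean* for a triple if no queue length lies in $(A,B)$. Each time is unclean for at most $n$ triples. So for every $T$ some triple has at most $n\epsilon T$ unclean times before $T$, and we use that triple.

Call a node *short* if its queue length is at most $3nW$, and *long* if it is at least $B/2$. For $W$ slots after a clean time, each node is either always short or always long.

To a merge in slot $t$ we attach the window $t-W,\dots,t$. Call the window *good* if its first time and at least half of all its times are clean. All but $3n\epsilon T+W$ windows are good. Consider a merge at a short node with a good window.

*Case 1: one of the two partners is sent by a long node during the window.* Take the last slot in which this happens. In that slot one of the following holds:

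- the other partner is at a short node;
- the other partner is sent by a long node as well;
- the other partner has not been generated, so the packet sent is among the $W+1$ oldest operands that lack a partner.

A long node selects a given packet with probability at most $2/B$. The conditional expected number of transmissions of these three kinds in any slot is therefore at most $(3n^2W+n^2+W+1)\cdot2/B\le\epsilon$. By the strong law, Case 1 covers at most $\epsilon T+o(T)$ merges.

*Case 2: neither partner is sent by a long node during the window.* Then both are at short nodes throughout the window, from their generation onwards. If one of them exists at time $t-W$, it spends at least $W/2$ clean times in queues of length at most $A$. Such queues hold at most $nA$ packets at a time, so this covers at most $2nAT/W\le2\epsilon T$ merges. Otherwise $|I^a_{t-W}-I^b_{t-W}|\le W+1$. These times have density zero, because $I^a-I^b$ is a null recurrent random walk.

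In total there are $O(\epsilon T)+o(T)$ merges. Let $\epsilon\to0$. ∎

By a *limit point* we mean a subsequential limit $(\bar u,\bar m,\bar J)$ of the averages of $(u_t,m_t,J_t)$ over $t<T$. Almost surely, every limit point satisfies
$$\lim Q_T/T=\sigma-L\bar u-\bar m-\bar J\mathbf 1_s\ge0,\qquad\bar J\le\beta,\qquad\bar J\le\sum_v\bar m(v).\tag{3}$$

The set of long queues may keep changing, so we decompose a limit point according to this set. A *regime* is a tuple $(S,u,\tilde u,J)$ with $S\subseteq V$, $J\ge0$ and $0\le\tilde u\le u\le\kappa$, such that
$$u=\kappa\ \text{ on }S,\qquad Lu=\sigma-J\mathbf 1_s\ \text{ and }\ L\tilde u=-J\mathbf 1_s\ \text{ off }S.$$

**Lemma 3.** *Suppose the sources are independent and $\phi$ is a $(U,\sigma)$-barrier. Almost surely, for every limit point, $(\bar u,\bar J)$ is a convex combination of the pairs $(u,J)$ of regimes with $S\subseteq U$. In each such regime $u\le\phi$.*

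*Proof.* Use the triples above with $A_0\ge1/\epsilon$. Discard each $t<T$ for which $t$ or $t+W$ is unclean, or for which some queue off $U$ exceeds $A$ at time $t$. By Lemma 1 this discards $O(\epsilon T)+o(T)$ times. For the remaining $t$, let $S_t\subseteq U$ be the set of long nodes. These nodes are non-empty throughout $[t,t+W]$. The other nodes are short throughout, and hold at most $A$ packets at both ends.

Fix $S$. Average (1) over the slots $t,\dots,t+W-1$, sum over the remaining $t$ with $S_t=S$, and divide by $T$. At a node outside $S$, the left sides are at most $A/W\le\epsilon$ in absolute value. The merges contribute $o(1)$ by Lemma 2.

The noise contributes $O(W^{-1/2})+o(1)$. Indeed, the absolute value of a $W$-slot average of $\xi$ or $\tilde\xi$ has conditional mean $O(W^{-1/2})$, and the strong law applies along each residue class modulo $W$.

Let $T\to\infty$ and then $\epsilon\to0$, along subsequences. If $S$ has positive limiting frequency, dividing by that frequency gives a regime. The frequencies are the required weights. Finally, $\sigma-Lu\ge0$ off $U$ in such a regime, so (2) gives $u\le\phi$. ∎

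The next lemma shows that many distant nodes, taken together, can merge very little.

**Lemma 4.** *Let $X\subseteq V$, and let $z_1,\dots,z_M$ lie in distinct components of $G-X$ that contain no source. Suppose the component of $z_j$ consists of $z_j$, leaves attached to $z_j$, and the disjoint interiors of one path of length $\ell$ from $z_j$ to each node of $X$. Almost surely, every limit point satisfies*
$$\ell\sum_j\bar m(z_j)\le\sum_{v\in X}\bar u(v).$$

*Proof.* Let $d_j(v)=\min\{\operatorname{dist}(v,X),\ell\}$ on the $j$-th component, and $d_j=0$ elsewhere. This function is superharmonic off $X$. Give two unmerged partners at $x,y$ the weight $\sum_j\min\{d_j(x),d_j(y)\}$, and let $\Phi_t\ge0$ be the total weight.

Condition on the packets selected in a slot. If neither of two partners is sent from $X$, their expected weight after moving is no larger than before, by Jensen's inequality. If one is sent from $v\in X$, their weight was zero and is now at most one. It is non-zero only if that packet enters the component in which its partner ends up, which has probability at most $\kappa(v)$. A newly completed pair has weight zero, and a merge at $z_j$ removes weight $\ell$.

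Thus $\Phi_{t+1}-\Phi_t+\ell\sum_jm_t(z_j)$ is bounded and has conditional mean at most $\sum_{v\in X}u_t(v)$. Apply the strong law. ∎

### 4.3 Fluid Limits

Divide time and all counts by a parameter tending to infinity. The increments are bounded, so Lipschitz limits exist along subsequences, and the martingale terms vanish in the limit. A rate is sustainable if almost surely every such *fluid limit* of the initially empty network is identically zero.

Write $q,\tilde q$ for the limits of $Q,\tilde Q$. For $v\ne z$, write $p_{vz}$ for the limit of the number $P_{vz}$ of rounds with one operand at $v$ and the other at $z$. Let $u,\tilde u,m,J$ be the derivatives of the limits of the corresponding cumulative sums. Let
$$N=\sum_v\tilde q(v)+\sum_{\{v,z\}}p_{vz}$$
be the mass of undelivered rounds. Operands whose partner has not been generated have zero mass. We repeatedly use that a non-negative Lipschitz function has derivative zero almost everywhere on its zero set.

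The following hold at almost every time.

**(F1)** $\dot q=\sigma-Lu-m-J\mathbf 1_s$, $\ \dot{\tilde q}=m-L\tilde u-J\mathbf 1_s$, and $\dot N=\beta-J$.

**(F2)** $q(v)=\tilde q(v)+\sum_zp_{vz}$, $\ 0\le\tilde u\le u\le\kappa$, and $\tilde q(s)=\tilde u(s)=0$. If $q(v)>0$, then $u(v)=\kappa(v)$ and $\tilde u(v)=\kappa(v)\tilde q(v)/q(v)$.

**(F3)** If $q(z)>0$, there is a function $u^z\ge0$ with $u^z(z)=0$ and $m(z)\ge\sum_{v\sim z}u^z(v)$. For $v\ne z$, it satisfies $u^z(v)=\kappa(v)p_{vz}/q(v)$ if $q(v)>0$, and $Lu^z(v)\ge0$ if $q(v)=0$.

The first two follow from (1) and the definitions. For (F3), put $u^z_t(v)=\kappa(v)P_{vz}/Q_t(v)$ and $u_t^z(z)=0$, and pass to the limit as for $u$. A given packet at $z$ stays there with probability $1-1/Q_t(z)$. So the expected number of merges at $z$ is at least $\sum_{v\sim z}u^z_t(v)-C/Q_t(z)$. Likewise, the drift of $P_{vz}$ is at least $-Lu_t^z(v)-(P_{vz}+C)/Q_t(z)$. In the limit, $\dot p_{vz}\ge-Lu^z(v)-p_{vz}/q(z)$. Where $q(v)=0$, both $p_{vz}$ and $\dot p_{vz}$ vanish, which gives $Lu^z(v)\ge0$.

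**Lemma 5.** *In a fluid limit, let $\Lambda\ge0$ be a Lipschitz function of time with $J+\dot\Lambda\ge J_0$ almost everywhere. Suppose $\phi$ is a $(U,\sigma-J_0\mathbf 1_s)$-barrier, and put $y=g_U(q-\Lambda\mathbf 1_s)$. Whenever $\max y>0$, this maximum decreases at rate at least $\min_{v\notin U}(\kappa(v)-\phi(v))>0$. In particular, if $q=0$ initially, then $g_Uq\le\Lambda g_U\mathbf 1_s$ at all times.*

*Proof.* A positive maximum is attained at some $v\notin U$ with $q(v)>0$. Otherwise $Ly\le0$ at every maximiser, and the maximum would propagate to $U$, where $y=0$. At almost every time, the derivative of $\max y$ equals $\dot y(v)$. By (F1), (F2) and (2),
$$\dot y(v)\le\big(g_U(\sigma-J_0\mathbf 1_s-Lu)\big)(v)\le\phi(v)-\kappa(v).\qquad∎$$

With $\Lambda=J_0=0$, a $(U,\sigma)$-barrier therefore keeps $q=0$ off $U$ in an initially empty network. With independent sources, Lemmas 1 and 2 also give $m=0$ off $U$.

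### 4.4 Proof of Theorem 1

**The network.** Let $k$ be the least integer exceeding both $4/\epsilon$ and a sufficiently large absolute constant. In this subsection, implied constants are absolute. Choose $\theta_1,\dots,\theta_k\in\mathcal B$, with repetitions allowed, so that every point of $\mathcal B$ is within $1/k$ of one of them. Set
$$\eta=k^{-3},\quad M=k^5,\quad D=k^7,\quad\ell_1=k^6,\quad\ell_2=k^{16},\quad\lambda=\eta/D.$$

Start with the path $b,a,w,s$. For each $i\le k$, add a node $c_i$, called a *clamp*, joined to $a$ by a path of length $\ell_1$. For each $i\le k$ and $j\le M$, add a node $z_{ij}$, called a *trap*, joined to each of $c_i$ and $s$ by a path of length $\ell_2$. All these paths are internally disjoint. The node $w$, the clamps and the traps are the *hubs*, and $\mathcal H$ is the set of hubs.

Attach leaves to the hubs so that
$$\deg w=D,\qquad\deg c_i=\Big\lfloor\frac D{1+2\eta\theta_i}\Big\rfloor,\qquad\deg z_{ij}=\Big\lfloor\frac D{1+\eta(\theta_i-2/k)/2}\Big\rfloor.$$
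The network has $O(k^{22})$ nodes.

We measure time in units of $D$ slots. This multiplies $\kappa$, $\beta$ and all other rates by $D$, and preserves the relations above. The rate $\lambda x$ becomes $\beta=\eta x$, and
$$\kappa(w)=1,\qquad1\le\kappa(c_i)=1+2\eta\theta_i+O(k^{-7}),\qquad2\kappa(z_{ij})=2+\eta(\theta_i-2/k)+O(k^{-7}).$$
All other nodes have $\kappa\ge k/2$.

The function $2+g_{\mathcal H}\sigma$ is at most $2+3\beta\le3$, so it is an $(\mathcal H,\sigma)$-barrier. Thus we need only consider regimes with $S\subseteq\mathcal H$, and fluid limits have $q=m=0$ off $\mathcal H$. In both settings, (2) gives $u\le3$.

Suppose that $0\le\psi\le3$ and $L\psi=\gamma(\mathbf 1_a+\mathbf 1_b)-J\mathbf 1_s$ off $\mathcal H$. Then $\psi$ is linear along the long paths, and it takes the same value on a hub and on its leaves. Since $k/\ell_1=M\ell_1/\ell_2=k^{-5}$, we obtain
$$
\begin{aligned}
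\psi(a)&=\psi(w)+2\gamma+O(k^{-5}),\\
\psi(s)&=\psi(w)-J+O(k^{-5}),\\
-L\psi(w)&=2\gamma-J+O(k^{-5}),\\
-\ell_1L\psi(c_i)&=\psi(a)-\psi(c_i)+O(k^{-5}),\\
-\ell_2L\psi(z_{ij})&=\psi(c_i)+\psi(s)-2\psi(z_{ij}).
\end{aligned}\tag{4}
$$
The construction rests on the identity
$$2\min\{x,\theta_i\}-x=\theta_i-|x-\theta_i|.\tag{5}$$
The clamp produces the first term on the left, and the flow into the sink produces the second. The traps of $c_i$ overflow when their sum is near its peak.

**Rates in $\lambda\mathcal B$ are overloading.** Let $x\in\mathcal B$, and choose $i$ with $|x-\theta_i|\le1/k$. Consider a regime. Applying (4) to $u-\tilde u$ gives $-L(u-\tilde u)(w)=2\beta+O(k^{-5})$, which is non-zero because $\beta\ge4k^{-4}$. Hence $w\in S$ and $u(w)=1$.

Either $c_i\in S$ or $Lu(c_i)=0$. In both cases (4) gives
$$u(c_i)\ge1+2\eta\min\{x,\theta_i\}-O(k^{-5}),\qquad u(s)\ge1-J-O(k^{-5}).$$
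By Lemma 3 these inequalities also hold for every limit point. Using $\bar J\le\eta x$ and (5),
$$\bar u(c_i)+\bar u(s)-2\kappa(z_{ij})\ge\eta/k-O(k^{-5})\ge k^{-4}/2.$$
Now apply (3), the last line of (4), and Lemma 4 with $X=\{c_i,s\}$. They give
$$\ell_2\sum_{j\le M}\lim\frac{Q_T(z_{ij})}T\ge\frac{Mk^{-4}}2-6=\frac k2-6>0.$$
This holds for every limit point, so the rate is overloading.

**Rates in $\lambda\mathcal A$ are sustainable.** Let $x\in\mathcal A$, so that $|x-\theta_i|\ge4/k$ for every $i$. Consider a fluid limit of the initially empty network.

*Step 1: the traps hold little fluid.* Put $\Lambda=(q(w)+\tilde q(w))/2$. By (F1), (F2) and (4),
$$\dot\Lambda=\beta-J+O(k^{-5}),\qquad J=\tilde u(w)+O(k^{-5}).\tag{6}$$
So $J+\dot\Lambda\ge J_0:=\beta-Ck^{-5}>0$ for an absolute constant $C$.

Let $U$ consist of $w$ and the clamps with $\theta_i<x$. Let $\phi=\kappa$ on $U$ and $L\phi=\sigma-J_0\mathbf 1_s$ off $U$. The nodes $a,b,s$ are within resistance $2$ of $w$, so $\phi=1+O(\eta)$ everywhere. Then (4) and (5) give
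$$
\begin{aligned}
\phi(c_i)&=1+2\eta\min\{x,\theta_i\}+O(k^{-5}),\\
2\phi(z_{ij})&=2+\eta(\theta_i-|x-\theta_i|)+O(k^{-5}).
\end{aligned}
$$
Thus $\phi<\kappa$ at every trap and at every clamp outside $U$, so $\phi$ is a $(U,\sigma-J_0\mathbf 1_s)$-barrier.

For a trap $z$ we have $g_U(z,z)\ge\ell_2/2$ and $g_U(z,s)\le g_U(s,s)\le1$. Lemma 5 gives $q(z)\le2\Lambda/\ell_2\le2q(w)/\ell_2$. Consequently
$$\sum_{i,j}q(z_{ij})\le q(w)/2.\tag{7}$$

*Step 2: the remaining fluid drains.* Define
$$\Theta=(k+1)\Lambda+\ell_1\sum_i\big(2q(c_i)+\tilde q(c_i)\big),$$
and let $\mathcal C$ be the set of clamps with positive fluid. For $c\in\mathcal C$ we have $u(c)\ge1\ge u(w)$. So (F1) and (4) give
$$\ell_1\dot q(c)\le O(\eta)-\ell_1m(c),\qquad\ell_1\dot{\tilde q}(c)=\ell_1m(c)+\tilde u(w)-\tilde u(c)+O(k^{-5}).$$
Together with (6), this yields
$$\dot\Theta\le O(k^{-2})-\tilde u(w)-\sum_{c\in\mathcal C}\big(\tilde u(c)+\ell_1m(c)\big).\tag{8}$$

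Suppose $\Theta>0$. If $q(w)>0$, let $v=w$. Otherwise the traps are empty by (7), and we let $v$ be any node of $\mathcal C$.

In both cases, a random walk from $a$ first meets $\{q>0\}$ at $v$ with probability at least $1/(k+2)$. In the first case this holds because $\deg a=k+2$. In the second it holds by symmetry among the clamps, since attached leaves do not affect hitting distributions.

Let $c\in\mathcal C\setminus\{v\}$. By (F3), $u^c$ is non-negative and superharmonic off $\{q>0\}$. In particular it is concave along the path from $a$ to $c$, and it vanishes at $c$. Hence
$$\ell_1m(c)\ge u^c(a)\ge\frac{u^c(v)}{k+2}\ge\frac{p_{vc}}{(k+2)\,q(v)}.$$
Also $\tilde u(v)\ge\tilde q(v)/q(v)$. By (F2) and (7), $\tilde q(v)+\sum_{c\in\mathcal C\setminus\{v\}}p_{vc}\ge q(v)/2$. So (8) gives
$$\dot\Theta\le O(k^{-2})-\frac1{2(k+2)}<0.$$
Since $\Theta$ starts at zero, it stays there. By (7), $q$ is identically zero. ∎

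### 4.5 Proof of Theorem 2

**The network.** Fix an integer $k\ge8h/\epsilon$. Let $M$ be sufficiently large in terms of $k$ and $h$, and put $D=4M$. Take a path through nodes $x_0=s,x_1,\dots,x_h$, with consecutive nodes at distance $k$. Attach $a$ and $b$ to $x_h$ as leaves.

Let $\ell_i=1$ for odd $i$ and $\ell_i=M$ for even $i$. *Level $i$* consists of $\ell_i$ hubs, each joined to $x_i$ by its own path of length $\ell_i$. The resistance between $x_i$ and level $i$ is therefore $1$. Attach leaves so that each hub of level $i$ has degree $D-k^{2i}$, and set
$$\beta_i=\frac1{D-k^{2i}}-\frac1D.$$
Then $\kappa=1/D+\beta_i$ on level $i$, and $\kappa\ge3/D$ at all non-hubs. Moreover $\beta_{i+1}\ge k^2\beta_i$ and $k^{2i}/D^2\le\beta_i\le2k^{2h}/D^2$.

Fix $i$ and let $\beta=\beta_i$. Let $Z$ be level $i$, let $U$ be the union of the levels up to $i$, and put $\phi=1/D+\beta+g_Z\sigma$. Then $\phi=1/D+3\beta$ at $x_i$ and on the part of the tree between $x_i$ and $s$, including its branches. On a level $j>i$,
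$$\phi=1/D+(3+2k(j-i))\beta<1/D+\beta_j.$$
Also $\phi\le2/D$ everywhere. So $\phi$ is a $(U,\sigma)$-barrier.

**Even $i$.** We bound the merge rates of a limit point. There are no merges off $U$, by Lemmas 1 and 2. By Lemmas 3 and 4, level $i$ contributes at most
$$\frac{\bar u(x_i)}M\le\frac8{D^2}\le\frac{8\beta}{k^4}\le\frac{\epsilon\beta}2.$$

Now let $j<i$, and consider a regime with $S\subseteq U$. It has $u(x_i)\le1/D+3\beta$, and $u\le1/D+\beta/k^2$ on the levels below $i$. The function $u$ is subharmonic at the non-hubs on the sink side of $x_i$. A walk from $x_j$ reaches $x_i$ before any hub with probability at most $1/(k+1)$, by comparing resistances at $x_{i-1}$. Hence $u(x_j)\le1/D+4\beta/k$.

For a hub $v$ of level $j$, either $v\notin S$ and $Lu(v)=0$, or
$$-Lu(v)=\frac{u(x_j)-\kappa(v)}{\ell_j}\le\frac{4\beta}{k\ell_j}.$$
By Lemma 3 and (3), level $j$ therefore contributes at most $4\beta/k$. Summing over the levels gives $\bar J\le\epsilon\beta/2+4h\beta/k\le\epsilon\beta$.

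**Odd $i$.** Now $Z$ is a single hub $w$. Consider a fluid limit of the initially empty network. It has $q=0$ at all non-hubs.

On a level $j<i$ we have $g_Z\mathbf 1_s=1+k(i-j)\ge6$. So $\phi-(\beta/2)g_Z\mathbf 1_s$ is at most $1/D$ there, and this function is a $(Z,\sigma-(\beta/2)\mathbf 1_s)$-barrier. With $\Lambda=N/2$ we have $J+\dot\Lambda=(J+\beta)/2\ge\beta/2$.

Apply Lemma 5 at $x_i$. Since $g_Z(x_i,\cdot)=1$ except at $w$ and its leaves, we get
$$\sum_{v\ne w}q(v)\le N/2.$$
An undelivered round with no packet off $w$ must be a result at $w$, and no round has two packets at $w$. Hence $\tilde q(w)\ge N/2$ and $q(w)\le N$. Whenever $N>0$, it follows that $\tilde u(w)\ge1/(2D)$.

By (F1), $\tilde u$ is superharmonic at non-hubs other than $s$, and $J\ge\tilde u(s')$, where $s'$ is the neighbour of $s$. Thus $J\ge\pi\tilde u(w)$, where $\pi>0$ is the probability that a walk from $s'$ reaches $w$ before $s$ or any other hub. This probability does not depend on $M$, because each level acts as one absorbing node behind a unit resistance.

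For large $M$ we conclude that $J\ge\pi/(2D)>\beta$ whenever $N>0$. So $N$ stays at zero, and the rate is sustainable. ∎

### 4.6 Proof of Theorem 3

**(a)** Let $\beta\le1/10$, and suppose that $\mathbb E|Q_T|/T\to0$ along a subsequence. Add the two equations in (1), take expectations, and average over $t<T$. Along a further subsequence, the averages of $\mathbb E(u_t+\tilde u_t)$ converge to some $\psi\le2\kappa$ with $L\psi=\sigma-2\beta\mathbf 1_s$. On this tree that forces
$$\psi(s)=\psi(z)\le2/D,\qquad\psi(a)=\psi(s)+2\beta.$$
So $a$ is non-empty for an expected fraction at most $4\beta+4/D\le1/2$ of the time, and $s$ for at most $4/D$.

If $a$ is empty at time $t$, then with probability $\beta$ it holds a new operand at time $t+1$, together with at most two other packets. With probability at least $1/6$ this operand is sent to $s$ in the next slot. Its partner is at $b$ and cannot reach $s$ in that slot, so $s$ is non-empty at time $t+2$. Hence $\beta/12\le4/D$, that is, $\beta\le48/D$.

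This proves the first claim of (a). The second follows because $|Q_T|\le2T$, so tightness would imply $\mathbb E|Q_T|/T\to0$.

**(b)** The counts of results and of pairs form a countable Markov chain. Consider its fluid limits from arbitrary initial states of total mass one. A $(\{a,z\},\sigma)$-barrier is given by
$$\phi(b)=\tfrac12+\beta,\qquad\phi(a)=\tfrac12,\qquad\phi(s)=\tfrac14+\tfrac1{2D},$$
with $\phi=1/D$ on $z$ and its leaves. By Lemma 5, after a bounded time all fluid is at $a$ or $z$.

From then on, (F1) at $s$ gives $2u(s)\le u(a)+u(z)-J$ and $J\ge\tilde u(a)$. At the leaves of $z$ it gives $u\le u(z)$. So while $q(z)>0$,
$$\dot q(z)\le u(s)-\tfrac1D-m(z)\le\tfrac12\big(u(a)-\tfrac1D-J\big)-m(z).\tag{9}$$

If $q(a)>0$, then (F2) and (F3) give
$$m(z)\ge u^z(s)\ge\tfrac12u^z(a)=\tfrac12\big(u(a)-\tilde u(a)\big),$$
so $\dot q(z)\le-1/(2D)$.

If $q(a)=0$, then $q(z)=N$, so $\dot q(z)=\beta-J$ at almost every such time. Substituting for $J$ in (9) gives $\dot q(z)\le1/2-1/D-\beta<0$.

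Thus $q(z)$ reaches zero in bounded time and stays there. After that, all fluid consists of results at $a$, and $\dot N\le\beta-1/2<0$ until $N=0$. So every such fluid limit vanishes from some fixed time $\tau$ onwards.

Since increments are bounded, it follows that $\mathbb E|Q_{\lceil\tau|Q_0|\rceil}|\le|Q_0|/2$ for all initial states outside a finite set, which we take to contain the empty state. By the multiplicative Foster criterion [3, 6], this inequality implies that the return time to the finite set has finite mean from every state. A large queue requires a long excursion from that set. Decomposing at the last visit to the set therefore shows that the laws of $|Q_t|$ are tight. ∎

## 5 Conclusion and Future Work

On general networks, the rates that Flexible Random-Compute can handle are not described by a threshold. With independent sources, the sustainable rates can follow any prescribed pattern, up to scale and finite resolution. With synchronised sources, lowering the rate can destroy stability.

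**Future work: Restricted networks.** All our examples use nodes of very different degrees. We do not know whether the sustainable rates form an interval on every regular network.

**Future work: Sharper constructions.** Theorem 1 rescales the rates, and we have not optimised its exponent. Theorem 2 needs widely spaced rates and a tree of size at least exponential in $h$. Theorem 3 exhibits only one reversal. It would be interesting to realise arbitrary patterns without rescaling, or with synchronised sources.
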